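# The Sample-Complexity of General Reinforcement Learning Counts Policies, Not Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample-complexity bound of BayesExp for $K$ history-based environments grows like $K\log K$. We ask whether the linear factor counts the environments or their optimal policies, and show that it need only count the policies. If $P$ policies suffice to act optimally in the whole class, then a deterministic agent has sample-complexity $O\big(\frac{P}{\varepsilon^2(1-\gamma)^3}\log\frac K\delta\big)$. This is tight up to a constant factor when $K\ge P^4$, while BayesExp can make $K-1$ errors with $P=2$. With a random seed, the upper bound extends to countable classes.

## 1 Introduction

Lattimore and Hutter (2014) consider an agent that knows only that its environment is one of $K$ given history-based environments. With probability $1-\delta$, their algorithm BayesExp is $\varepsilon$-suboptimal for
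$$O\left(\frac{K}{\varepsilon^2(1-\gamma)^3}\,\log\frac K\delta\,\log\frac1{\varepsilon(1-\gamma)}\right)$$
time-steps, where $\gamma$ is the discount factor. BayesExp maintains both a set of environments and the set $\Pi^*$ of their optimal policies. The second can be far smaller than the first. For instance, one of two treatment protocols may be known to be always at least as good as any other, while there are a great many theories about when the choice matters. Which set does a learner have to pay for?

Suppose that a list of $P$ policies contains an optimal policy for every environment in the class. We show that for $K\ge P^4$ the minimax sample-complexity is
$$\Theta\left(\frac{P}{\varepsilon^2(1-\gamma)^3}\log\frac K\delta\right).$$
The upper bound holds for all $K$ and $P$, and one deterministic policy attains it for all $\varepsilon$ simultaneously. No Markov, mixing or recoverability assumption is made. The lower bound shows that the models cannot be dispensed with: knowing only that one of two policies is optimal gives no finite bound.

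If the agent may draw a random seed, then the class can be countable, and $\log K$ becomes $\log(1/w_\mu)$, where $w_\mu$ is the prior weight of the truth. So in every computable environment for which the list contains an optimal policy, the number of errors is at most linear in the description length of the environment.

Earlier bounds for arbitrary finite classes are at least linear in $K$ (Dyagilev et al., 2008; Diuk et al., 2009; Lattimore et al., 2013). Sunehag and Hutter (2015) do better for classes generated by a few laws, which is an assumption on the dynamics. For general countable classes the known guarantees are asymptotic (Lattimore and Hutter, 2011; Cohen et al., 2019). Azar et al. (2013) give the agent a list of policies and prove a $\tilde O(\sqrt{PT})$ regret bound in MDPs where the best of them is unichain. Allesiardo et al. (2016) and Zierahn et al. (2026) identify a fixed best arm of a non-stationary bandit, assuming positive average gaps and constant gaps respectively. Here the gaps may vanish for arbitrarily long periods.

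The product of a number of decisions and $\log K$ is familiar from regret bounds for episodic problems (Foster et al., 2021). For the present criterion the number of actions cannot play the role of $P$, as a noise-free version of the example of Lattimore and Hutter (2014) shows. In environment $k$, let one action always pay $\frac12$, and let the other pay $0$ until time $kK$ and $1$ afterwards. A deterministic agent with fewer than $K$ errors in every environment must try the second action in each interval $(kK,(k+1)K]$ with $1\le k<K$. It therefore makes at least $K-1$ errors in the last environment.

Our algorithm borrows several tools. These are the Hellinger bound for Bayesian mixtures (Hutter and Muchnik, 2007), randomised elimination (Allesiardo et al., 2016), testing by betting (Waudby-Smith and Ramdas, 2024), and phases of geometric length (Kakade and Langford, 2002; Xu et al., 2022). The form of the answer was suggested by the choice number of complete multipartite graphs (Alon, 1992).

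## 2 Notation

**Histories and Environments.** The sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$ of actions, observations and rewards are finite, and $\mathcal H:=\mathcal A\times\mathcal O\times\mathcal R$. A history $x\in\mathcal H^*$ has length $\ell(x)$, and $x_{<t}$ is the history before time-step $t$. An environment $\nu$ specifies a distribution $\nu(o,r|x,a)$ for every $x$ and $a$. We write $\nu(x):=\prod_{t\le\ell(x)}\nu(o_t,r_t|x_{<t},a_t)$. Given a countable class $\mathcal M$ and a positive prior $w$, the Bayesian mixture is $\xi(x):=\sum_{\nu\in\mathcal M}w_\nu\nu(x)$. Its conditional distributions define an environment.

**Policies and Values.** A policy is a function $\pi:\mathcal H^*\to\mathcal A$. The probability of continuation $y$ when $\pi$ is followed from history $x$ is $\nu^\pi(y|x)$. Fix $\gamma\in[0,1)$, put $\beta:=1-\gamma$, and let $0^0=1$. The value functions are
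$$V^\pi_\nu(x):=\mathbb E^\pi_\nu\Big[\sum_{i\ge0}\gamma^i r_{\ell(x)+1+i}\,\Big|\,x\Big]\in[0,1/\beta],\qquad V^*_\nu(x):=\sup_\pi V^\pi_\nu(x).$$

**Covers.** A policy $\pi$ is *$\alpha$-optimal* for $\nu$ if $V^*_\nu(x)-V^\pi_\nu(x)\le\alpha$ for every history $x$, including those that $\pi$ would not have produced. An *$\alpha$-cover* of $\mathcal M$ is a list of policies containing an $\alpha$-optimal policy for each $\nu\in\mathcal M$.

**Seeds and Errors.** A *seeded policy* draws a seed $\omega$ before the interaction and then follows a deterministic policy $\pi=\pi_\omega$. Its value is always that of $\pi_\omega$, with no averaging over the seed. The true environment is $\mu$, and $\mathbb P$ and $\mathbb E$ refer to the joint law of the seed and the history. The number of $\varepsilon$-errors is
$$N_\varepsilon:=\sum_{t=1}^\infty\mathbb 1\{V^*_\mu(x_{<t})-V^\pi_\mu(x_{<t})>\varepsilon\}.$$

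**Conventions.** We write $z_+:=\max\{z,0\}$. The letter $C$ denotes a universal constant that may change between occurrences. Ville's inequality states that a non-negative supermartingale with initial mean at most $1$ ever reaches $1/\delta$ with probability at most $\delta$.

## 3 Algorithm

Suppose that $\pi$ is followed from history $x$ and is stopped after each step with probability $\beta$. The resulting non-empty segment $y$ has law
$$Q^\pi_\nu(y|x):=\beta\gamma^{\ell(y)-1}\nu^\pi(y|x).$$

**Lemma 1.** *The last reward of a segment drawn from $Q^\pi_\nu(\cdot|x)$ has mean $\beta V^\pi_\nu(x)$. Furthermore,*
$$\sum_y\sqrt{Q^\pi_\mu(y|x)\,Q^\pi_\xi(y|x)}\le1-\tfrac12\big(\beta V^\pi_\mu(x)-\beta V^\pi_\xi(x)\big)^2 .$$

*Proof.* The first claim follows by summing over the length of $y$. Rewards lie in $[0,1]$, so the total variation distance $\kappa$ between the two laws is at least the difference of the two means. By Le Cam's inequality the left-hand side is at most $\sqrt{1-\kappa^2}\le1-\kappa^2/2$. □

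The new algorithm, BayesBet, eliminates policies and never eliminates an environment. In each phase it picks the *leader* $I$, which is the surviving policy with the largest Bayesian value, and a random *defendant* $D$. A fair coin decides which of them is followed. The algorithm bets that the leader is better, with a stake proportional to the difference that $\xi$ predicts. A policy is eliminated once the bets against it have won enough.

**Algorithm 1.** BayesBet

```
Inputs: δ, α, the mixture ξ and policies π_1, ..., π_P
δ_1 ← δ/8,  S ← {1,...,P},  W(j) ← 1 for all j,  J ← 1,  x ← empty history
for t = 1, 2, ... do
    draw c_t ~ Bernoulli(β)
    if c_t = 1 then                                   (a new phase starts)
        if this is not the first phase then           (settle the last bet)
            u ← λ·(σ·(2r_{t-1} − 1) − αβ)
            W(D) ← W(D)·(1 + u)
            if W(D) ≥ 1/δ_1 then S ← S − {D}
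        v̂_j ← β·V_ξ^{π_j}(x) for all j in S
        I ← argmax of v̂_j over j in S
        if J is not in S then J ← I
        D ← J with probability 1/2, otherwise uniform on S
        λ ← (v̂_I − v̂_D − αβ)_+ / 8
        draw σ uniformly from {−1, +1}
        J ← I if σ = +1, otherwise J ← D
    take action π_J(x), observe o_t and r_t, and extend x
```

**The Seed.** The seed is an i.i.d. sequence $\omega=(\omega_1,\omega_2,\dots)$, where $\omega_t$ supplies all the random draws of time-step $t$. We write $J_t$ for the index followed at time-step $t$, with $J_0:=1$.

**Phases.** Phase $k$ starts at the $k$th time-step $\tau_k$ with $c_t=1$. Let $\mathcal E_k$ be generated by $\tau_k$, $\omega_{<\tau_k}$ and $x_{<\tau_k}$. The surviving set $S_k$ and leader $I_k$ of phase $k$ are $\mathcal E_k$-measurable. Given $\mathcal E_k$, let $q_k$ be the law of the defendant and $p_k$ the law of $J_{\tau_k}$. Then
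$$p_k(j)=\tfrac12\mathbb 1\{j=I_k\}+\tfrac12q_k(j),$$
and so for $j\in S_k$,
$$p_k(j)\ge\frac1{4P},\qquad\text{with } p_k(j)\ge\frac14\text{ if }j=J_{\tau_k-1}.\tag{1}$$
Given also the defendant and the sign $\sigma$, the segment observed in phase $k$ has law $Q^{\pi_j}_\mu(\cdot|x_{<\tau_k})$ with $j=J_{\tau_k}$.

**Bets.** Let $u_k$ be the value of $u$ that settles the bet of phase $k$. We take $\alpha\le\frac14$, so $|u_k|\le\frac54\lambda\le\frac12$. Hence $0<W(j)\le2/\delta_1$ at all times. If $S$ is a singleton then $\lambda=0$, so $S$ is never empty.

## 4 Upper Bound on Sample-Complexity

**Theorem 2.** *Let $\pi$ be the seeded policy of Algorithm 1 with $\delta\in(0,\frac12]$ and $\alpha\in[0,\frac14]$. Suppose that $\mu\in\mathcal M$ and that one of $\pi_1,\dots,\pi_P$ is $\alpha$-optimal for $\mu$. Then with probability at least $1-\delta$,*
$$\sum_{t=1}^\infty\left(V^*_\mu(x_{<t})-V^\pi_\mu(x_{<t})-\frac{2\alpha}{1-\gamma}\right)_+^2\le\frac{CP}{(1-\gamma)^3}\log\frac1{w_\mu\delta}.$$

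Nothing is assumed about the other members of $\mathcal M$. For $\alpha=0$ the theorem bounds $\varepsilon^2N_\varepsilon$ for all $\varepsilon$ at once, which is a uniform guarantee in the sense of Dann et al. (2017). In a finite class the seed can be fixed.

**Corollary 3.** *Let $0<\varepsilon\le1/\beta$ and $\delta\in(0,\frac12]$. If $|\mathcal M|=K$ and $\mathcal M$ has an $\varepsilon\beta/4$-cover of size $P$, then there is a deterministic policy such that for every $\mu\in\mathcal M$,*
$$\mathbb P\left(N_\varepsilon>\frac{CP}{\varepsilon^2(1-\gamma)^3}\log\frac K\delta\right)\le\delta .$$
*If the cover is a $0$-cover, then one policy works for all $\varepsilon$ simultaneously.*

*Proof.* Apply Theorem 2 with the uniform prior, confidence $\delta/K$, and $\alpha=\varepsilon\beta/4$ or $\alpha=0$ respectively. For a fixed seed, sum the failure probabilities over the $K$ environments. This sum has mean at most $\delta$, so it is at most $\delta$ for some seed. Each $\varepsilon$-error contributes at least $\varepsilon^2/4$ to the series in Theorem 2. □

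**Proof Overview**

(a) Bets against an $\alpha$-optimal policy are never favourable, so that policy survives.

(b) The mixture has small cumulative error on the policies that are followed. By (1), its error on the $\alpha$-optimal policy is at most $4P$ times larger.

(c) Correctly predicted gaps make the bets grow, and the total growth is capped. Together with (b), this bounds the squared gaps at the starts of phases.

(d) Every time-step starts a phase with probability $\beta$, so passing to all time-steps should cost a factor $1/\beta$. The difficulty is that $V^\pi_\mu$ depends on the future of the seed, which contains arbitrarily long runs of very short phases.

We begin with (d). Define the following quantities, all in $[0,1]$:
$$\Delta_j(x):=\beta\big(V^*_\mu(x)-V^{\pi_j}_\mu(x)-2\alpha\big)_+,\qquad G_t:=\beta\big(V^*_\mu(x_{<t})-V^\pi_\mu(x_{<t})-2\alpha/\beta\big)_+,$$
$$f_t:=c_t\,\Delta_{J_t}(x_{<t}),\qquad g_t:=\Delta_{J_{t-1}}(x_{<t}).$$
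Thus $f_t$ is the gap of a newly chosen policy and $g_t$ is the gap of the policy already in use. Put $\Lambda:=\log(1/\delta_1)>1$.

**Lemma 4.** *With probability at least $1-4\delta_1$,*
$$\sum_tG_t^2\le\frac C\beta\Big(\Lambda+\sum_k\big(f_{\tau_k}^2+g_{\tau_k}^2\big)\Big).$$

*Proof.* We use two filtrations, $\mathcal G_t:=\sigma(\omega,x_{<t})$ and $\mathcal F_t:=\sigma(\omega_{<t},x_{<t})$. Let $\tau(t)$ be the first time-step $s\ge t$ with $c_s=1$, which is a function of the seed. Define
$$Y_t:=\gamma^{\tau(t)-t}\,\mathbb E[G_{\tau(t)}|\mathcal G_t]\in[0,1].$$
The policies $\pi$ and $\pi_{J_t}$ agree from time-step $t$ until just before $\tau:=\tau(t+1)$. Since $V^{\pi_{J_t}}_\mu\le V^*_\mu$,
$$(V^*_\mu-V^\pi_\mu)(x_{<t})\le(V^*_\mu-V^{\pi_{J_t}}_\mu)(x_{<t})+\gamma^{\tau-t}\,\mathbb E\big[(V^*_\mu-V^\pi_\mu)(x_{<\tau})\,\big|\,\mathcal G_t\big].$$
Because $2\alpha/\beta\ge2\alpha+\gamma^{\tau-t}\,2\alpha/\beta$, it follows that $G_t\le\Delta_{J_t}(x_{<t})+\gamma\mathbb E[Y_{t+1}|\mathcal G_t]$.

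If $c_t=1$, then $Y_t=G_t$. If $c_t=0$, then $Y_t=\gamma\mathbb E[Y_{t+1}|\mathcal G_t]$ and $J_t=J_{t-1}$. In both cases
$$G_t\le g_t+Y_t,\qquad Y_t\le f_t+\gamma\,\mathbb E[Y_{t+1}|\mathcal G_t].\tag{2}$$

*Windows.* Let $d:=\lceil2/\beta\rceil$, so that $\beta d\le3$ and $2\gamma^{2d}\le\frac14$. Put $t_i:=(i-1)d+1$ and $\mathcal T_i:=\{t_i,\dots,t_{i+1}-1\}$, and define
$$A_i:=\min\Big\{1,\sum_{t\in\mathcal T_i}f_t\Big\},\qquad B_i:=\sum_{t\in\mathcal T_i}f_t^2,\qquad Z_i:=Y_{t_i}.$$
Fix $t\in\mathcal T_i$. By (2), the process $\sum_{m=t}^{s-1}f_m+\gamma^{s-t}Y_s$, for $s\ge t$, is a $\mathcal G_s$-submartingale. Stop it at the first $s\in\mathcal T_i$ with $\sum_{m=t}^sf_m>1$, or at $t_{i+1}$ if there is none. This is a stopping time because $f_s$ is $\mathcal G_s$-measurable.

The stopped sum is at most $A_i$. If the process stops at $s<t_{i+1}$, then also $Y_s\le1=A_i$. Hence $Y_t\le\mathbb E[2A_i+\gamma^{t_{i+1}-t}Z_{i+1}|\mathcal G_t]$, and by Jensen's inequality
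$$Y_t^2\le\mathbb E\big[8A_i^2+2\gamma^{2(t_{i+1}-t)}Z_{i+1}^2\,\big|\,\mathcal G_t\big].\tag{3}$$

We now apply the comparison inequality in the appendix (Lemma 8) four times. Each application fails with probability at most $\delta_1$.

*With the seed revealed.* Use the filtration $(\mathcal G_{t_i})_i$. By (3) we may take $X_i=Z_i^2$ and $X_i'=8A_i^2+\frac14Z_{i+1}^2$ with $b=9$. For every $n$ this gives
$$\sum_{i\le n}Z_i^2\le16\sum_{i\le n}A_i^2+\tfrac12\Big(1+\sum_{i\le n}Z_i^2\Big)+45\Lambda,$$
so $\sum_iZ_i^2\le C(\Lambda+\sum_iA_i^2)$. By (3) we may also take $X_i=\frac1d\sum_{t\in\mathcal T_i}Y_t^2$ and $X_i'=8A_i^2+2Z_{i+1}^2$ with $b=10$. Combining the two bounds,
$$\sum_tY_t^2\le Cd\Big(\Lambda+\sum_iA_i^2\Big).\tag{4}$$

*With the seed hidden.* The coin $c_t$ is independent of $\mathcal F_t$, and $f_t=c_tf_t$ is $\mathcal F_{t+1}$-measurable. By Cauchy–Schwarz, $\bar f_t:=\mathbb E[f_t|\mathcal F_t]$ satisfies $\bar f_t^2\le\beta\,\mathbb E[f_t^2|\mathcal F_t]$. Write $\mathbb E_i:=\mathbb E[\,\cdot\,|\mathcal F_{t_i}]$. With sums ranging over $\mathcal T_i$,
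$$\mathbb E_iA_i^2\le2\,\mathbb E_i\Big(\sum_t(f_t-\bar f_t)\Big)^2+2\,\mathbb E_i\Big(\sum_t\bar f_t\Big)^2\overset{(a)}\le(2+2\beta d)\,\mathbb E_iB_i\le8\,\mathbb E_iB_i,$$
$$\mathbb E_iB_i^2\overset{(b)}\le\mathbb E_i\sum_tf_t^2\Big(1+2\sum_{s>t}c_s\Big)\overset{(c)}\le7\,\mathbb E_iB_i .$$
Here (a) uses orthogonality of martingale differences for the first term and Cauchy–Schwarz for the second. Step (b) uses $f_s^2\le c_s\le1$, and (c) uses the independence of $c_s$ from $\mathcal F_s$.

So Lemma 8 applies in the filtration $(\mathcal F_{t_i})_i$ with $X_i=A_i^2$, $X_i'=8B_i$ and $b=56$. Since $g_t$ is $\mathcal F_t$-measurable, it also applies in $(\mathcal F_t)_t$ with $X_t=\beta g_t^2$, $X_t'=c_tg_t^2$ and $b=1$. Therefore
$$\sum_iA_i^2\le16\sum_kf_{\tau_k}^2+280\Lambda,\qquad\beta\sum_tg_t^2\le2\sum_kg_{\tau_k}^2+5\Lambda.\tag{5}$$
By (2), $G_t^2\le2g_t^2+2Y_t^2$. The claim follows from (4), (5) and $d\le3/\beta$. □

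*Proof (of Theorem 2).* Let $\pi_\star$ be a member of the list that is $\alpha$-optimal for $\mu$. In phase $k$, for $j\in S_k$, abbreviate
$$v_j:=\beta V^{\pi_j}_\mu(x_{<\tau_k}),\qquad e_j:=|\hat v_j-v_j|,\qquad\hat\Delta_j:=(\hat v_I-\hat v_j-\alpha\beta)_+ .$$
The mean squared prediction error, predicted gap and true gap are the $\mathcal E_k$-measurable quantities
$$U_k:=\sum_jp_k(j)\,e_j^2,\qquad H_k:=\sum_jq_k(j)\,\hat\Delta_j^2,\qquad F_k:=\sum_jp_k(j)\,\Delta_j(x_{<\tau_k})^2 .$$

**Step 1: Survival of $\pi_\star$.** Averaging over $\sigma$ and using Lemma 1,
$$\mathbb E[u_k|\mathcal E_k,D]=\lambda\,(v_I-v_D-\alpha\beta).\tag{6}$$
This is non-positive when $D=\star$, so $W(\star)$ is a non-negative supermartingale. By Ville's inequality, with probability at least $1-\delta_1$ we have $\star\in S_k$ for all $k$.

**Step 2: Bounding the Prediction Error.** We apply the argument of Hutter and Muchnik (2007) to whole phases. Let
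$$\Phi_k:=\sqrt{\xi(x_{<\tau_k})/\mu(x_{<\tau_k})}\ge\sqrt{w_\mu}.$$
Jensen's inequality gives $\mathbb E\Phi_1\le1$. By Lemma 1,
$$\mathbb E[\Phi_{k+1}|\mathcal E_k]\le\Phi_k\sum_jp_k(j)\big(1-e_j^2/2\big)\le\Phi_k\,e^{-U_k/2}.$$
Apply Ville's inequality to $\Phi_k\exp(\frac12\sum_{l<k}U_l)$. With probability at least $1-\delta_1$,
$$\sum_kU_k\le\log\frac1{w_\mu\delta_1^2}.\tag{7}$$

**Step 3: Bounding the Predicted Gaps.** Since $\lambda=\hat\Delta_D/8$,
$$\mathbb E\Big[\frac1{1+u_k}\,\Big|\,\mathcal E_k,D\Big]\overset{(a)}\le1-\lambda(\hat\Delta_D-e_I-e_D)+4\lambda^2\overset{(b)}\le1-\frac{\hat\Delta_D^2}{32}+\frac{(e_I+e_D)^2}8 .$$
Step (a) uses (6), the inequality $1/(1+u)\le1-u+2u^2$ for $|u|\le\frac12$, and $|u_k|\le\frac54\lambda$. Step (b) uses $yz\le y^2/4+z^2$.

The $q_k$-average of $(e_I+e_D)^2$ is at most $2e_I^2+2\sum_jq_k(j)e_j^2=4U_k$. Hence
$$\prod_{k\le n}\frac{\exp(H_k/32-U_k/2)}{1+u_k}$$
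is a non-negative supermartingale in $n$. Moreover, $\prod_{k\le n}(1+u_k)=\prod_jW(j)\le(2/\delta_1)^P$. By Ville's inequality, with probability at least $1-\delta_1$,
$$\sum_kH_k\le16\sum_kU_k+32(P+1)\log\frac2{\delta_1}.\tag{8}$$

**Step 4: Bounding the True Gaps.** If $\star\in S_k$, then $\hat v_\star\le\hat v_I$. So for $j\in S_k$,
$$\Delta_j(x_{<\tau_k})\le(v_\star-v_j-\alpha\beta)_+\le e_\star+e_j+\hat\Delta_j .$$
By (1), $e_\star^2\le4PU_k$. Since $\hat\Delta_I=0$, we obtain $F_k\le(12P+3)U_k+\frac32H_k$. On the events of Steps 1–3, therefore,
$$\sum_kF_k\le CP\log\frac1{w_\mu\delta}.\tag{9}$$

**Step 5: From Phases to Time-Steps.** We have $\mathbb E[f_{\tau_k}^2|\mathcal E_k]=F_k\le1$. By Lemma 8, with probability at least $1-\delta_1$,
$$\sum_kf_{\tau_k}^2\le2\sum_kF_k+5\Lambda .$$
By (1), $g_{\tau_k}^2\le4F_k$ unless $J_{\tau_k-1}$ is eliminated at time-step $\tau_k$. That happens fewer than $P$ times, so
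$$\sum_kg_{\tau_k}^2\le4\sum_kF_k+P .$$
Substituting these bounds and (9) into Lemma 4 gives $\sum_tG_t^2\le\frac{CP}\beta\log\frac1{w_\mu\delta}$. The total failure probability is at most $8\delta_1=\delta$, and dividing by $\beta^2$ proves the theorem. □

*Remark 5.* In an infinite class the seed cannot always be fixed, even when $P=2$. The argument adapts one of Lattimore and Hutter (2011). In $\mu$, let actions 1 and 2 pay $\frac12$ and $0$. For each finite $T\subset\mathbb N$, let both actions pay $0$ in $\nu_T$ at the times in $T$, and let them pay $\frac12$ and $1$ at all other times. The two constant policies form a $0$-cover.

Let $\varepsilon<\frac12$. A deterministic policy with finitely many $\varepsilon$-errors in $\mu$ takes action 2 at a finite set of times $T$. It sees the same history in $\nu_T$, where it errs at every $t\notin T$.

## 5 Lower Bound on Sample-Complexity

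One might hope that $P$ and $\log K$ enter the bound as a sum. We show that their product is necessary. The proof does not use the lower bound sketched by Lattimore and Hutter (2014), whose environments all have different optimal policies.

**Theorem 6.** *There are universal constants $c,\delta_0>0$ with the following property. Let $\gamma\in[0,1)$, $K\ge P\ge2$, $0<\delta\le\delta_0$ and $0<\varepsilon\le10^{-3}/\beta$. Put $K':=K$ if $K\ge P^4$, and $K':=1$ otherwise. Then there is a class of at most $K$ environments, with a $0$-cover of size $P$, such that every deterministic or seeded policy satisfies*
$$\mathbb P\left(N_\varepsilon\ge\frac{cP}{\varepsilon^2(1-\gamma)^3}\log\frac{K'}\delta\right)>\delta$$
*for some $\mu$ in the class.*

**Counter-Example.** Let $\mathcal A=\{1,\dots,P\}$ and $\mathcal R=\{0,1\}$, with a single observation. Put $h:=\lceil1/(2\beta)\rceil$ and $\eta:=9\varepsilon\beta\le10^{-2}$. Divide time into rounds $0,1,2,\dots$ of $h$ time-steps each.

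The first action of a round is called the *pull*. It triggers a coin toss, whose outcome is paid as the reward at all $h$ time-steps of that round. The other actions have no effect. For an arm $j$ and a set $T\subset\{1,2,\dots\}$ of *active* rounds, the coin in environment $\nu_{j,T}$ has bias $\frac12+\eta$ if $j$ is pulled in an active round. Otherwise it is fair.

Always taking action $j$ is $0$-optimal for $\nu_{j,T}$, so the $P$ constant policies form a $0$-cover. We will choose sets $T$ that are sparse enough to hide $j$, and that overlap enough to stop the agent from serving each of them separately.

*Proof (of Theorem 6).* Let $\mathbb P_0$ be the law of the seed and history when every coin is fair. Relative to $\mathbb P_0$, a pull of $j$ in an active round contributes a factor $1\pm2\eta$ to the likelihood ratio of $\nu_{j,T}$. All other factors equal $1$.

**Step 1: Misses Cause Errors.** A *miss* is an active round in which $j$ is not pulled. Consider the $h$ time-steps ending with the first time-step of a missed round. At each of them the coming pull is already determined by the seed and the history. Since $\gamma^i\ge1-i\beta\ge\frac12$ for $i<h$, the value gap at each of them is at least
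$$\gamma^{h-1}\,\eta\sum_{i<h}\gamma^i\ge\frac{\eta h}4\ge\frac\eta{8\beta}>\varepsilon .$$
These sets of time-steps are disjoint for different rounds. It therefore suffices to force $\Omega(P\eta^{-2}\log(K'/\delta))$ misses with probability greater than $\delta$.

**Step 2: The Case $K'\le1/\delta$.** Let $s:=\lfloor P\log(1/\delta)/(20\eta^2)\rfloor$ and $T:=\{1,\dots,s\}$, and take the class $\{\nu_{j,T}:j\le P\}$.

For some $j$, the number $N$ of pulls of $j$ in $T$ satisfies $\mathbb E_0N\le s/P$. By Markov's inequality the event $A:=\{N\le1.2s/P\}$ has $\mathbb P_0(A)\ge\frac16$. Let $L$ be the likelihood ratio of $\nu_{j,T}$. Conditioning on one pull at a time gives $\mathbb E_0[L^{-1}(1-4\eta^2)^N]=1$, so
$$\mathbb E_0[L^{-1}\mathbb 1_A]\le\exp(9.6\,\eta^2s/P)\le\delta^{-1/2}.$$
By Cauchy–Schwarz, the probability of $A$ in $\nu_{j,T}$ is
$$\mathbb E_0[L\mathbb 1_A]\ge\frac{\mathbb P_0(A)^2}{\mathbb E_0[L^{-1}\mathbb 1_A]}\ge\frac{\sqrt\delta}{36}>\delta,$$
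provided that $\delta_0<36^{-2}$. On $A$ there are at least $0.4s$ misses. This suffices because $\log(K'/\delta)\le2\log(1/\delta)$.

**Step 3: The Class for $K'>1/\delta$.** Now $K\ge P^4$ and $K>1/\delta_0$, so we may assume that $K$ exceeds any fixed constant. Put
$$\theta:=10^{-3},\quad n:=\lfloor\log K\rfloor,\quad s:=nP,\quad M:=\lfloor K/P\rfloor,\quad b:=\lfloor\theta/(4\eta^2)\rfloor\ge1 .$$
Split rounds $1,\dots,s^2b$ into $s^2$ blocks of $b$ rounds, indexed by $(u,v)\in\{1,\dots,s\}^2$. Take the words $y^1,\dots,y^M\in\{1,\dots,s\}^s$ of Lemma 9. Let $T_k$ be the union of the $s$ blocks $(u,y^k_u)$. The class is $\{\nu_{j,T_k}:j\le P,\ k\le M\}$.

Choose an arm $j$ whose expected number of pulls in these rounds under $\mathbb P_0$ is at most $s^2b/P$. Let $z_{uv}$ be the fraction of block $(u,v)$ in which $j$ is pulled, and define the events
$$A:=\Big\{\frac1s\sum_{u,v}z_{uv}\le1.2n\Big\},\qquad B_k:=\Big\{\sum_uz_{u,y^k_u}\le1.6n\Big\}.$$
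Again $\mathbb P_0(A)\ge\frac16$. On $B_k$, the number of misses in $\nu_{j,T_k}$ is at least
$$(s-1.6n)\,b\ge0.2\,nPb=\Omega\big(P\eta^{-2}\log(K/\delta)\big).$$
It remains to find a $k$ for which $B_k$ has probability greater than $\delta$ in $\nu_{j,T_k}$.

**Step 4: The Good Arm Stays Hidden.** We use the second-moment method of combinatorial testing (Addario-Berry et al., 2010), truncated to allow for adaptive pulls. Let $L_k$ be the product of the likelihood factors of the first $\lfloor1.6nb\rfloor$ pulls of $j$ in $T_k$, or of all such pulls if there are fewer. Then $\mathbb E_0L_k=1$, and on $B_k$ the variable $L_k$ is the full likelihood ratio of $\nu_{j,T_k}$.

Let $N_{kl}$ count the pulls that contribute to both $L_k$ and $L_l$. Under $\mathbb P_0$ each factor has conditional mean $1$ and second moment $1+4\eta^2$. Hence $\mathbb E_0[L_kL_l(1+4\eta^2)^{-N_{kl}}]=1$. If $y^k$ and $y^l$ agree in $m_{kl}$ positions, then $N_{kl}\le b\min\{m_{kl},1.6n\}$, and so
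$$\mathbb E_0[L_kL_l]\le\exp\big(\theta\min\{m_{kl},1.6n\}\big).\tag{10}$$
Let $\bar L:=\frac1M\sum_kL_k$. By (10) and Lemma 9(i), for large $K$,
$$\operatorname{Var}_0\bar L\le e^{1.6\theta n}/M+4\theta\le0.005 .$$
The average over $k$ of the probability of $B_k$ in $\nu_{j,T_k}$ is therefore
$$\begin{aligned}\frac1M\sum_k\mathbb E_0[L_k\mathbb 1_{B_k}]&\ge\mathbb E_0[\bar L\mathbb 1_A]-\frac1M\sum_k\mathbb E_0[L_k\mathbb 1_{A\setminus B_k}]\\&\overset{(a)}\ge\frac16-\sqrt{0.005}-\sqrt{e^{1.6\theta n}\cdot2e^{-n/50}}\overset{(b)}>\frac1{20}>\delta .\end{aligned}$$
In (a) we applied Cauchy–Schwarz to both terms. For the second we used (10) and Lemma 9(ii), by which at most a fraction $2e^{-n/50}$ of the events $B_k$ fail when $A$ holds. Step (b) holds for large $K$ because $1.6\theta<\frac1{50}$. □

## 6 Non-Adaptivity of BayesExp

BayesExp does not benefit from a small cover. For $\gamma=0$ it operates as follows. Among the actions recommended by the policies in $\Pi^*$, it finds the one maximising the total variation distance between $\xi$ and a surviving environment. It takes that action if the distance exceeds $\varepsilon/4$. An environment is removed once its cumulative squared distance from $\xi$ exceeds $\log(4K/\delta^2)$.

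**Proposition 7.** *Let $\gamma=0$, $\varepsilon<\frac14$ and $K\ge2$. There is a class of $K$ environments with a $0$-cover of size $2$, in one member of which BayesExp surely makes at least $K-1$ $\varepsilon$-errors.*

*Proof.* In $\mu$, action 1 pays a Bernoulli$(\frac14)$ reward and action 2 pays $0$. In $\nu_k$, for $1\le k<K$, action 2 pays $1$ at time-step $k$ and every other reward is $0$. The two constant policies form a $0$-cover.

Let $\mu$ be the truth, and suppose that action 2 was taken at all time-steps before $t\le K-1$. The posterior is then uniform on the $K-t+1$ environments $\mu,\nu_t,\dots,\nu_{K-1}$. Every cumulative squared distance is at most $1+\sum_{m\ge2}m^{-2}<\log8$, so nothing has been removed.

Under action 1 all distances from $\xi$ are at most $\frac14$. Under action 2, which is now the unique optimal action in $\nu_t$, the distance between $\nu_t$ and $\xi$ is $1-\frac1{K-t+1}\ge\frac12$. So BayesExp takes action 2 again and loses $\frac14>\varepsilon$. □

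On this class, with $\varepsilon$ fixed, Corollary 3 gives $O(\log(K/\delta))$ errors.

## 7 Conclusion

The two occurrences of $K$ in the bound for BayesExp can be separated. The logarithm pays for learning to predict, and depends on the number of environments. The linear factor pays for following only one policy at a time, and depends on the size of a cover. Eliminating policies by bets that the mixture sizes gives an exponential improvement in $K$ when the cover is small, and gives finite bounds in countable classes with a finite cover.

Three questions are not settled here. For $K<P^4$ our upper and lower bounds differ by a factor of at most $O(\log P)$. Corollary 3 asks for a cover of accuracy $\varepsilon(1-\gamma)/4$, and we do not know whether accuracy of order $\varepsilon$ is enough. Finally, the deterministic policy is obtained by averaging over seeds, so an explicit construction would be of interest.

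## A Technical Lemmas

The first lemma is a variant of the multiplicative Chernoff bound for martingales.

**Lemma 8.** *Let $(\mathcal F_i)$ be a filtration and $b>0$. Let $X_i$ and $X_i'$ be bounded, non-negative and $\mathcal F_{i+1}$-measurable, with*
$$X_i\le b,\qquad\mathbb E[X_i|\mathcal F_i]\le\mathbb E[X_i'|\mathcal F_i],\qquad\mathbb E[(X_i')^2|\mathcal F_i]\le b\,\mathbb E[X_i'|\mathcal F_i].$$
*Then with probability at least $1-\delta$, for all $n$,*
$$\sum_{i\le n}X_i\le2\sum_{i\le n}X_i'+5b\log\frac1\delta .$$

*Proof.* Put $m:=\mathbb E[X_i'|\mathcal F_i]$ and $R_i:=(X_i-2X_i')/(5b)\le1$. Then
$$\mathbb E[R_i|\mathcal F_i]\le-\frac m{5b},\qquad\mathbb E[R_i^2|\mathcal F_i]\le\frac{\mathbb E[X_i^2+4(X_i')^2|\mathcal F_i]}{25b^2}\le\frac m{5b}.$$
Since $e^r\le1+r+r^2$ for $r\le1$, the process $\exp(\sum_{i\le n}R_i)$ is a supermartingale. Apply Ville's inequality. □

The second is the usual random construction of an averaging sampler, with an added condition on overlaps.

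**Lemma 9.** *Let $K$ exceed a sufficiently large universal constant, and let $2\le P\le K^{1/4}$. Put $\theta=10^{-3}$, $n=\lfloor\log K\rfloor$, $s=nP$ and $M=\lfloor K/P\rfloor$. There are words $y^1,\dots,y^M\in\{1,\dots,s\}^s$ with the following properties.*

*(i) If $m_{kl}:=|\{u:y^k_u=y^l_u\}|$, then $M^{-2}\sum_{k\ne l}(e^{\theta m_{kl}}-1)\le4\theta$.*

*(ii) For every $z\in[0,1]^{s\times s}$ with $\frac1s\sum_{u,v}z_{uv}\le1.2n$, at most $2Me^{-n/50}$ indices $k$ satisfy $\sum_uz_{u,y^k_u}>1.6n$.*

*Proof.* Draw all letters independently and uniformly. For $k\ne l$,
$$\mathbb E\,e^{\theta m_{kl}}=\Big(1+\frac{e^\theta-1}s\Big)^s\le\exp(e^\theta-1)\le1+2\theta .$$
By Markov's inequality, (i) holds with probability at least $\frac12$.

For (ii), round each entry of $z$ up to a multiple of $1/(10P)$. This increases $\frac1s\sum_{u,v}z_{uv}$ by at most $n/10$. So it suffices to treat the grid points with $\frac1s\sum_{u,v}z_{uv}\le1.3n$, of which there are at most $(10P+1)^{s^2}$.

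We use Chernoff's bound in the following form. A sum of independent $[0,1]$-valued variables with mean at most $m$ exceeds $m+a$ with probability at most $\exp(-a^2/(2m+a))$.

Fix a grid point. Each word satisfies $\sum_uz_{u,y^k_u}>1.6n$ with probability at most $\exp(-0.09n/2.9)\le e^{-n/50}$. By a second application, more than $2Me^{-n/50}$ words do so with probability at most
$$\exp(-Me^{-n/50}/3)\le\exp(-K^{0.73}/6).$$
The logarithm of the number of grid points is at most $K^{1/2}\log^2K\,\log(11K)$. By the union bound, (ii) fails with probability less than $\frac12$ for large $K$. Hence some choice of words satisfies both properties. □
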